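\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Range}{Range}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Pp}{\mathbf{P}^{\perp}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\sW}{\mathbf{s}_{\mathcal{W}}}
\newcommand{\eW}{\mathbf{e}_{\mathcal{W}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\norm}[1]{\|#1\|_2}

\title{A Short Proof of Step Accuracy\\ for Projected Nonlinear Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

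\begin{document}
\maketitle

\begin{abstract}
Projecting a nonlinear least squares problem onto a subspace makes each Gauss--Newton step cheaper, but it also changes the step. When the Jacobian has full column rank and the largest angle $\phi$ between its range and the subspace is less than $\pi/2$, a theorem of Hokanson bounds this change by a multiple of $\sin\phi+\tan^2\phi$. Here we prove that theorem by taking norms in a single identity, a form of the classical formula for missing observations in regression. The proof needs only the optimality of the projected step and the definition of $\phi$. It uses no matrix factorization, matrix ordering, or oblique projector. Under the same hypotheses it yields the finer two-term inequality behind Hokanson's theorem, with $\tan^2\phi$ lowered to $\sin\phi\tan\phi$. An example shows that neither coefficient in this inequality can be lowered further.
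\end{abstract}

\section{Introduction}
When a model with few parameters is fit to a long record of measurements, it is natural to compress the measurements first. Given a model $\mathbf{f}:\C^q\to\C^n$ and data $\mathbf{y}\in\C^n$, Hokanson~\cite{Hok17} replaces the problem on the left below by the one on the right:
\begin{equation}
 \min_{\bth\in\C^q}\norm{\mathbf{f}(\bth)-\mathbf{y}}^2,
 \qquad\qquad
 \min_{\bth\in\C^q}\norm{\bP[\mathbf{f}(\bth)-\mathbf{y}]}^2,
\end{equation}
where $\bP$ is the orthogonal projector onto a subspace $\cW\subseteq\C^n$ of dimension $m\ge q$. At an iterate with residual $\br\in\C^n$ and Jacobian $\bJ\in\C^{n\times q}$, the two Gauss--Newton steps are
\begin{equation}\label{eq:steps}
 \bs:=-\bJ^+\br,\qquad\qquad \sW:=-(\bP\bJ)^+\bP\br,
\end{equation}
where $^+$ denotes the pseudoinverse. The main deterministic guarantee for this method is the step accuracy theorem~\cite[Thm.~2.1]{Hok17}. If $\bJ$ has full column rank and the largest canonical angle between $\cW$ and $\cJ:=\Range\bJ$ is $\phi<\pi/2$, then
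\begin{equation}\label{eq:hok}
 \norm{\bs-\sW}\le\norm{\bJ^+}\norm{\br}\left[\sin\phi+\tan^2\phi\right].
\end{equation}
Hokanson deduces this from a finer inequality~\cite[Lem.~A.1]{Hok17} that separates the discarded part of the residual from the retained part. With $\Pp:=\bI-\bP$, it reads
\begin{equation}\label{eq:hok_fine}
 \norm{\bs-\sW}\le\norm{\bJ^+}\left[\sin\phi\,\norm{\Pp\br}+\tan^2\phi\,\norm{\bP\br}\right].
\end{equation}
His proof subtracts two inverse Gram matrices, inserts the singular value decomposition of $\bJ$, and controls the difference through the ordering of positive definite matrices.

Here we obtain both inequalities by applying $\bJ^+$ to the residual left by the projected step. The part of that residual in $\cW$ drops out, and what remains splits into two terms that match those of~\eqref{eq:hok_fine}. The complete argument appears in Section~\ref{sec:proof}. It improves $\tan^2\phi$ to $\sin\phi\tan\phi$, and the example in Section~\ref{sec:example} attains the improved bound. In Appendix~\ref{sec:residual} we derive from the same argument two bounds in terms of the optimal residual $\be:=\bJ\bs+\br$.

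Comparisons between a least squares problem and a compressed copy arise in several fields, and they offer two other routes to~\eqref{eq:hok}. The first route computes an operator norm exactly. For real data, Chi and Ipsen~\cite[Props.~4 and~5]{CI21} prove
\begin{equation}\label{eq:tan}
 \norm{\bs-\sW}\le\tan\phi\,\norm{\bJ^+}\norm{\be},
\end{equation}
which implies~\eqref{eq:hok}. They use a QR factorization and a theorem of Zhu and Knyazev~\cite[Thm.~3.1]{ZK13} that rests on the CS decomposition. In sampling theory, Adcock, Hansen, and Poon~\cite{AHP13} reach the corresponding sharp constant from the equality of the norms of an oblique projector and its complement. Carstensen~\cite{Car25} gives a direct derivation of such quasi-optimality constants for Petrov--Galerkin methods.

The second route is an energy argument, which estimates $\norm{\bJ(\bs-\sW)}^2$ by combining the optimality conditions of both problems. In this way Adcock and Hansen~\cite[eq.~(2.16) and Thm.~2.8]{AH12} obtain a bound that amounts to~\eqref{eq:tan} with $\sin\phi/\cos^2\phi$ in place of $\tan\phi$, which is still enough for~\eqref{eq:hok}. Jia and Wan~\cite[Thm.~3.7]{JW26} and Martinsson and Nakatsukasa~\cite[Prop.~4.1]{MN26} give short energy arguments for sketches that nearly preserve lengths on $\Range[\bJ\ \ \br]$, a property that $\bP$ need not have. We share with these last two papers the step of subtracting the compressed normal equations. Energy arguments are already elementary, so our saving over them is smaller than our saving over~\cite{Hok17} and~\cite{CI21}. We need no orthogonality relation for the full problem, no quadratic inequality in the mismatch, and no conversion from $\be$ back to $\br$. We also reach the finer inequality~\eqref{eq:hok_fine}, which is not obtained by enlarging the right side of these earlier bounds.

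The identity we use is classical in other settings. When $\bP$ selects rows, it expresses the missing plot technique of Allan and Wishart~\cite{AW30} and Yates~\cite{Yat33}, and it is a form of the case deletion formula in regression~\cite{Coo77}. It can also be read from Wedin's decomposition of a difference of pseudoinverses~\cite{Wed73}. Our contribution is the observation that taking norms in it proves~\eqref{eq:hok} and~\eqref{eq:hok_fine} at once, and gives the best coefficients in the latter.

\section{A missing data perspective}\label{sec:proof}
In this section we prove the step accuracy theorem and then interpret its two terms. Throughout, $\bJ\in\C^{n\times q}$ has full column rank and $\dim\cW\ge q$. If $\bW$ and $\bQ$ are orthonormal bases for $\cW$ and $\cJ$, the canonical angles $\phi_1\le\cdots\le\phi_q$ in $[0,\pi/2]$ are defined by $\cos\phi_k:=\sigma_k(\bW^*\bQ)$, the $k$th largest singular value~\cite{BG73}. We write $\phi:=\phi_q$, so that $\cos\phi$ is the minimum of $\norm{\bW^*\bu}=\norm{\bP\bu}$ over unit vectors $\bu\in\cJ$. When $\phi<\pi/2$, the Pythagorean theorem restates this as
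\begin{equation}\label{eq:angle}
 \norm{\Pp\bu}\le\sin\phi\,\norm{\bu}\le\tan\phi\,\norm{\bP\bu}
 \qquad\text{for all }\bu\in\cJ.
\end{equation}
This is the only fact about angles that the proof requires.

\subsection{Bounding the mismatch}
The following theorem contains both~\eqref{eq:hok} and~\eqref{eq:hok_fine}.

\begin{theorem}[Step accuracy]\label{thm:main}
Let $\bJ\in\C^{n\times q}$ have full column rank, let $\br\in\C^n$, and let $\cW\subseteq\C^n$ be a subspace of dimension at least $q$ whose largest canonical angle with $\Range\bJ$ is $\phi<\pi/2$. Then the steps in~\eqref{eq:steps} satisfy
\begin{align}
 \norm{\bs-\sW}
 &\le\norm{\bJ^+}\,\sin\phi\left[\norm{\Pp\br}+\tan\phi\,\norm{\bP\br}\right]\label{eq:main}\\
 &\le\norm{\bJ^+}\norm{\br}\left[\sin\phi+\tan^2\phi\right].\notag
\end{align}
\end{theorem}

\begin{proof}
The projected normal equations are $\bJ^*\bP(\br+\bJ\sW)=\mathbf{0}$, so $\bJ^+=(\bJ^*\bJ)^{-1}\bJ^*$ annihilates $\bP(\br+\bJ\sW)$. Hence
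\begin{equation}\label{eq:identity}
 \sW-\bs=\bJ^+(\br+\bJ\sW)=\bJ^+\Pp\left(\Pp\br+\Pp\bJ\sW\right).
\end{equation}
The matrix $(\bJ^+)^*$ maps into $\cJ$, and $-\bP\bJ\sW=(\bP\bJ)(\bP\bJ)^+\bP\br$ is an orthogonal projection of $\bP\br$. Thus~\eqref{eq:angle} gives
\begin{align}
 \norm{\bJ^+\Pp}&=\norm{\Pp(\bJ^+)^*}\le\sin\phi\,\norm{\bJ^+},\label{eq:sine}\\
 \norm{\Pp\bJ\sW}&\le\tan\phi\,\norm{\bP\bJ\sW}\le\tan\phi\,\norm{\bP\br}.\label{eq:tangent}
\end{align}
Taking norms in~\eqref{eq:identity} yields~\eqref{eq:main}. The second inequality holds because $\sin\phi\le\tan\phi$ and neither projector lengthens $\br$.
\end{proof}

These hypotheses give up nothing relative to~\cite[Thm.~2.1]{Hok17}. The angle $\phi_q$ in that statement is defined only when $\dim\cJ=q\le\dim\cW$. At $\phi_q=\pi/2$ its right side is infinite, except when $\br=\mathbf{0}$, and then both steps vanish.

\subsection{Interpreting the two terms}
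Adding $\bs=-\bJ^+\br$ to both sides of~\eqref{eq:identity} gives
\begin{equation}
 \sW=-\bJ^+\left(\bP\br-\Pp\bJ\sW\right).
\end{equation}
So the projected step is the \emph{full} step for a modified residual, in which the missing component $\Pp\br$ has been filled in with the fitted value $-\Pp\bJ\sW$. The two terms in the bracket of~\eqref{eq:main} bound what was removed and what was filled in. Both changes lie in $\cW^\perp$, where by~\eqref{eq:sine} the sensitivity of the full step is at most $\sin\phi\,\norm{\bJ^+}$.

\section{An extremal example}\label{sec:example}
To show that~\eqref{eq:main} cannot be improved, we fix $\phi\in(0,\pi/2)$ and $a,b,c\ge0$ and consider the one parameter problem
\begin{equation}
 \cW=\Range\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad
 \bJ=\begin{bmatrix}\cos\phi\\ \sin\phi\\0\end{bmatrix},\qquad
 \br=\begin{bmatrix}-a\\ b\\ c\end{bmatrix}.
\end{equation}
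Here $\norm{\bJ^+}=1$, $\bs=a\cos\phi-b\sin\phi$, and $\sW=a/\cos\phi$, so that
\begin{equation}
 \sW-\bs=\sin\phi\,[\,b+a\tan\phi\,].
\end{equation}
When $c=0$ we have $\norm{\bP\br}=a$ and $\norm{\Pp\br}=b$. Thus~\eqref{eq:main} is attained for every such angle and all values of these two norms.

The same example separates the two-term bounds from the earlier results in the introduction. When $a=0$ and $c>0$, the right sides of~\eqref{eq:hok_fine} and~\eqref{eq:main} both equal $\sin\phi\,(b^2+c^2)^{1/2}$. Since $\norm{\be}^2=b^2\cos^2\phi+c^2$, the right side of~\eqref{eq:tan} is the larger number $\sin\phi\,(b^2+c^2\sec^2\phi)^{1/2}$. Moreover $\bP\br=\mathbf{0}$, so the embedding hypotheses of~\cite{JW26,MN26} fail however small $\phi$ is.

\section{Discussion}
We have shown that Hokanson's step accuracy theorem follows from one identity and two applications of the definition of the largest canonical angle. The matrix $\bJ^+\Pp\bJ$ in that identity also governs the statistical side of~\cite{Hok17}. Indeed, $\bI-\bJ^+\Pp\bJ=(\bJ^*\bJ)^{-1}\bJ^*\bP\bJ$ is similar to $\bQ^*\bP\bQ$, and so its determinant is $\prod_k\cos^2\phi_k$. This is the efficiency formula of~\cite[Thm.~3.1]{Hok17}, by essentially the argument given there.

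Like the original theorem, our result compares single steps taken from a common iterate, and it does not bound the distance between minimizers of the two nonlinear problems. Could filling in the missing data with values of the nonlinear model supply the deterministic error bound that Hokanson asks for?

\appendix
\section{Bounds in terms of the optimal residual}\label{sec:residual}
Here we recover the bound~\eqref{eq:tan} of Chi and Ipsen, along with the normal equation bound that Hokanson uses to study inexact Levenberg--Marquardt steps. Neither is needed for Theorem~\ref{thm:main}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $\be:=\bJ\bs+\br$ and $\eW:=\bJ\sW+\br$. Then
\begin{equation}
 \norm{\bs-\sW}\le\tan\phi\,\norm{\bJ^+}\norm{\be},
 \qquad
 \norm{\bJ^*\eW}\le\tan\phi\,\norm{\bJ}\norm{\be}.
\end{equation}
\end{corollary}

\begin{proof}
Since $\cos\phi>0$, the matrix $\bP\bJ$ has full column rank. Replacing $\br$ by $\be$ therefore changes the projected step to $\sW-\bs$. As $\eW=\be+\bJ(\sW-\bs)$, applying~\eqref{eq:tangent} with $\be$ in place of $\br$ and then the Cauchy--Schwarz inequality in $\mathbb{R}^2$ gives
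\[
 \norm{\Pp\eW}\le\norm{\Pp\be}+\tan\phi\,\norm{\bP\be}\le\sec\phi\,\norm{\be}.
\]
By~\eqref{eq:identity}, $\sW-\bs=(\bJ^+\Pp)\Pp\eW$, and the first bound follows from~\eqref{eq:sine}. By the projected normal equations, $\bJ^*\eW=(\bJ^*\Pp)\Pp\eW$. The second bound follows because~\eqref{eq:angle} gives $\norm{\bJ^*\Pp}=\norm{\Pp\bJ}\le\sin\phi\,\norm{\bJ}$.
\end{proof}

The second bound implies~\cite[Lem.~A.2]{Hok17}, whose constant $\cos\phi_1\sin\phi/\cos^2\phi$ is at least $\tan\phi$ because $\cos\phi_1\ge\cos\phi$.

\end{document}
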